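# Estimation of Latent Subgroup Effects in the Functional Cox Model with Subject-Specific Baseline Hazards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of Cox models are used to find subgroups with different covariate effects. They give all members of a subgroup one baseline hazard, so ordinary frailty can be mistaken for such subgroups. We let every subject have its own baseline hazard, of unspecified distribution. One examination per subject is enough, at a time that may depend arbitrarily on this baseline and on the subgroup.

We assume that the covariates are bounded, continuously distributed, and independent of the latent variables and the examination time. We also assume that the baseline cumulative hazard at the examination has tails at most of order $\exp(-cv^{b})$ for some $b>1$, and that no effect vector is close to zero or to a positive integer multiple of another. Then sieve least squares consistently selects the number of subgroups from a finite range. With scalar covariates it estimates their effects at the minimax rate $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$. With exponential tails the effects can be unidentified.

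If no effect vector is close to any positive multiple of another, a one-step estimator of the scalar effects is asymptotically normal. Under moment and non-collinearity conditions it keeps the same rate in the presence of a sufficiently smooth functional effect. Subgroup proportions are much harder to learn. Under the same separation, with baselines bounded away from zero and infinity, their minimax rate is $\exp\{-\Theta(\log n/\log\log n)\}$, slower than every power of $n$.

## 1 Introduction

The Cox model gives a covariate the same effect on every subject. A common way to relax this is to divide the population into a few latent subgroups and fit one Cox model to each (Fei, Hanfelt and Peng, 2024; Pei, Peng and Xu, 2024). Lou, Du, Wu and Sun (2026) developed this approach for functional covariates and interval-censored data, where a failure is located only between two examinations. They proved consistency and asymptotic normality for a known number of subgroups, and showed that BIC does not asymptotically underestimate this number. They left informative examination times as an open direction.

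These methods assume that, given the covariates, all members of a subgroup are at exactly the same risk. An unmeasured risk factor, or frailty, violates this assumption, and the fitted mixture can absorb it by forming subgroups. The Alzheimer's disease analysis of Lou et al. shows why this matters. On moving from one subgroup to two, their coefficients for age, immediate recall and first-subgroup delayed recall are multiplied by 1.48, 1.48 and 1.51. The two delayed-recall coefficients differ by 0.17, and each has a standard error of about 0.3. This does not refute their subgroups, but a nearly common rescaling is also what one expects from correcting for frailty. Can differences in *effects* be told apart from unrestricted differences in *baseline risk*, and at what statistical cost?

Some structure is needed, since otherwise survival data cannot even reveal whether heterogeneity exists (Liu, 2026). The closest earlier work concerns the mixed proportional hazards model, which has one effect vector and an unspecified multiplicative frailty (Elbers and Ridder, 1982; Heckman and Singer, 1984). Without a tail restriction on the frailty, its coefficients are determined only up to a common factor (Ridder, 1990). For exactly observed times, information bounds and rates were studied by Hahn (1994), Ishwaran (1996), Horowitz (1999) and Ridder and Woutersen (2003). The estimators in the last two papers rely on failures near time zero, whose timing interval censoring hides. Under interval censoring, Bierens (2008) proved identification and consistency, and Brinch (2011) proved identification without unbounded covariates. Neither gives rates or allows subgroup-specific effects. The rate theory of finite mixtures (Heinrich and Kahn, 2018; Do, Do and Nguyen, 2022) takes the components from a known parametric family.

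We answer the question in a model where each subject has its own baseline hazard and the examination time may be informative. The covariates are bounded, continuously distributed, and independent of these quantities and of the subgroup. Put $\ell_n=\log n/\log\log n$.

First, suppose the baselines are positive and bounded, and the effects are bounded and bounded away from zero. Then a finite subgroup structure is identified, even against continuously distributed effects (Theorem 1).

Second, suppose the baselines are light-tailed, and the effects are separated from zero and from positive integer multiples of each other. Then the number of subgroups can be selected consistently from a finite range, and with scalar covariates the minimax rate for the effects is $n^{-1/2}e^{\Theta(\ell_n)}$ (Theorems 2 and 5). Under separation from all positive multiples and further regularity conditions, we obtain Wald intervals of this length, also with a smooth functional effect (Theorem 3).

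Third, under this stronger separation and with baselines bounded above and below, the minimax rate for the proportions of two or more subgroups is only $e^{-\Theta(\ell_n)}$ (Theorems 4 and 5). Thus homogeneity within subgroups gains only a factor $n^{o(1)}$ for the effects, whereas without it no polynomial rate is possible for the subgroup sizes.

The proofs expand the regression function in exponentials whose frequencies are the integer multiples of the effect vectors. A finite-difference filter isolates one frequency at a time. The filter is Prony's classical device, and the resulting inequality is a variant of Turán's lemma (see Nazarov, 1993). Analytic continuation is a familiar identification tool in the duration literature above. Our lower bounds combine Ridder's power transformation with moment matching, as used for example by Wu and Yang (2020).

Section 2 gives the model and the estimators. Section 3 states their asymptotic properties, and Section 4 gives the lower bounds. Section 5 discusses the scope of the results. The conditions are listed in Appendix A and the proofs are in Appendix B.

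## 2 Sieve Least Squares Estimation

### 2.1 Heterogeneous and Functional Cox Model with Subject-Specific Baselines

Consider $n$ independent and identically distributed subjects. Each has a failure time $T$, a latent subgroup $G\in\{1,\ldots,K\}$ and a latent baseline cumulative hazard $\Lambda$, which is a random nonnegative nondecreasing function. Collect $p$ scalar covariates and a functional covariate $X(\cdot)$ in an element $U$ of the Hilbert space $\mathcal H=\mathbb R^p\times L_2[0,1]$. Without a functional covariate, $\mathcal H=\mathbb R^p$.

Subgroup $k$ has an effect vector $\theta_k\in\mathcal H$. In the notation of Lou et al., $U=(W,Z,X)$, $\theta_k=(\beta,\alpha_k,\gamma_k)$ and
$$
\langle\theta_k,U\rangle=W^\top\beta+Z^\top\alpha_k+\int_0^1X(t)\gamma_k(t)\,dt .
$$
We allow, but do not require, a common component $\beta$.

Let $M$ be the time of the first examination. We assume that
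$$
\mathbb P(T>t\mid U,G,\Lambda,M)=\exp\{-\Lambda(t)e^{\langle\theta_G,U\rangle}\},\qquad (G,\Lambda,M)\text{ is independent of }U. \tag{1}
$$
The joint law of $(G,\Lambda,M)$ is not modelled, so frail subjects may, for instance, be examined earlier. The failure time model of Lou et al. is the case in which $\Lambda$ is determined by $G$. Here subgroups are defined by their effects: classes that differ only in baseline form one subgroup.

Our estimators use only $U$ and $Y=\mathbb I(T>M)$. For an observed interval $(L,R]$, this indicator is $\mathbb I(L>0)$. Put $V=\Lambda(M)$, and let $\mu_k(\cdot)=\mathbb P(V\in\cdot\,,G=k)$. The total mass of $\mu_k$ is the proportion $\omega_k=\mathbb P(G=k)$. By (1),
$$
S(u):=\mathbb P(Y=1\mid U=u)=\sum_{k=1}^K\int\exp\{-ve^{\langle\theta_k,u\rangle}\}\,\mu_k(dv). \tag{2}
$$
Suppose that, for some $A\ge1$ and $0\le a<1$,
$$
\sum_{k}\int v^j\mu_k(dv)\le(Aj^a)^j,\qquad j=1,2,\ldots. \tag{3}
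$$
This covers every bounded $V$, and every $V$ with tails of order $\exp(-cv^b)$, $b>1$. Expanding the outer exponential in (2) gives the everywhere convergent series
$$
S(u)=1+\sum_{k=1}^K\sum_{j\ge1}b_{kj}e^{j\langle\theta_k,u\rangle},\qquad b_{kj}=\frac{(-1)^j}{j!}\int v^j\mu_k(dv). \tag{4}
$$
The baselines and the examination process affect the coefficients $b_{kj}$ but not the frequencies $j\theta_k$.

### 2.2 Sieve Estimation

Let $\mathcal H_q$ consist of the elements of $\mathcal H$ whose functional part lies in the span of $q$ B-splines, where $q=\lceil n^\rho\rceil$ and $0<\rho<1$. Without a functional covariate, set $q=\rho=0$ and $\mathcal H_q=\mathbb R^p$.

Let $\mathcal F_{K'}$ be the set of functions of the form (2) with $K'$ terms such that $\theta_k\in\mathcal H_q$ and $\|\theta_k\|\le A$, and the $\mu_k$ are nonnegative measures on $[0,\infty)$ with combined mass one that satisfy (3). Let $\widehat S_{K'}$ minimize
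$$
R_n(f)=\frac1n\sum_{i=1}^n\{Y_i-f(U_i)\}^2
$$
over $\mathcal F_{K'}$. A minimizer exists because (3) makes the set of measures weakly compact. Given an upper bound $\bar K$ on $K$, define
$$
\widehat K=\arg\min_{1\le K'\le\bar K}\{R_n(\widehat S_{K'})+K'/\log n\}.
$$
Write $\widehat S=\widehat S_{\widehat K}$, and denote its parameters by $\widehat\theta_k$, $\widehat\mu_k$ and $\widehat b_{kj}$.

### 2.3 One-Step Correction

For inference we use a split-sample one-step estimator in the manner of Schick (1986). Divide the data into two halves, and let $n$ now denote the size of each. Compute the estimates above from the first half, and put
$$
N=\Big\lceil\frac{2\ell_n}{1-a}\Big\rceil,\qquad \widehat D_k(u)=\sum_{j=1}^Nj\,\widehat b_{kj}e^{j\langle\widehat\theta_k,u\rangle}.
$$
On the second half, regress $Y_i-\widehat S(U_i)$ by ordinary least squares on the linear family
$$
F_\xi(u)=\sum_{k=1}^{\widehat K}\Big\{\sum_{j=1}^N\xi_{kj}e^{j\langle\widehat\theta_k,u\rangle}+\widehat D_k(u)\langle h_k,u\rangle\Big\}, \tag{5}
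$$
where $\xi$ collects the $\xi_{kj}\in\mathbb R$ and the $h_k\in\mathcal H_q$. Set $\widetilde\theta_k=\widehat\theta_k+\widehat h_k$.

A superscript $(r)$, $r\le p$, denotes a scalar coordinate. The fitted coordinate has the form $\widehat h_k^{(r)}=\sum_iw_i\{Y_i-\widehat S(U_i)\}$, with weights determined by the design matrix. We estimate its variance by
$$
\widehat\sigma_{kr}^2=\sum_iw_i^2\,\widehat S(U_i)\{1-\widehat S(U_i)\}.
$$

## 3 Asymptotic Properties

We begin with identification. Allow the effect itself to be a random element $\theta$ of $\mathcal H$. For a law $Q$ of $(\theta,V)$, write $S_Q(u)=\int\exp\{-ve^{\langle\theta,u\rangle}\}\,dQ(\theta,v)$.

**Theorem 1.** *Suppose that the support of $U$ contains a convex set that contains the origin and spans a dense subspace of $\mathcal H$. Let $Q_0$ and $Q$ be laws under which $0<\Delta\le\|\theta\|\le A$ and $0<V\le A$, and suppose that $\theta$ takes finitely many values under $Q_0$. If $S_Q(U)=S_{Q_0}(U)$ almost surely, then $Q=Q_0$.*

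Within this class, neither frailty nor a continuum of effects can imitate a finite subgroup structure. The number of subgroups, their effects and their proportions are all identified.

For rates we use the prediction norm $\|\theta\|_U=\{\mathbb E\langle\theta,U\rangle^2\}^{1/2}$, and identify vectors at distance zero. Conditions C1–C4 of Appendix A require:

- bounded covariates whose low-dimensional projections have densities bounded below near the origin;
- effects separated from zero and from positive integer multiples of each other;
- the bound (3), and a nonnegligible contribution of each subgroup to $\mathbb EV$;
- a spline approximation error of order $q^{-s}$.

Put $\epsilon_n=(q/n)^{1/2}+q^{-s}$, or $\epsilon_n=n^{-1/2}$ without a functional covariate. The constants in this section depend only on $p$, $\rho$ and the constants in the conditions.

**Theorem 2.** *Suppose that model (1) and Conditions C1–C4 hold. There exist $C$ and $n_0$ such that, for $n\ge n_0$ and with probability at least $1-n^{-1}$, we have (i) $\widehat K=K$, and (ii) after relabelling,*
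$$
\max_k\big\{\|\widehat\theta_k-\theta_k\|_U+|\widehat b_{k1}-b_{k1}|\big\}\le\epsilon_ne^{C\ell_n}.
$$

Since $e^{C\ell_n}=n^{o(1)}$, the rate is $n^{-1/2+o(1)}$ for scalar covariates. With a functional covariate and $\rho=1/(2s+1)$ it is $n^{-s/(2s+1)+o(1)}$, which has the usual nonparametric exponent. A single covariate suffices. For example, log hazard ratios $1$ and $1.5$ can be separated from each other and from an unknown bounded frailty using one binary observation per subject.

Labels are aligned as in Theorem 2 from now on. Condition C5 separates each effect from all positive multiples of the others. Condition C6 bounds fourth moments and excludes collinearity of a scalar covariate with the remaining covariates. Given C6, Condition C5 is automatic in the parametrization of Lou et al. when $\beta\ne0$.

**Theorem 3.** *Suppose that model (1) and Conditions C1–C6 hold. If there is a functional covariate, suppose also that $1/(2s)<\rho<1/2$. Then, for each $k\le K$ and $r\le p$,*
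$$
\big(\widetilde\theta_k^{(r)}-\theta_k^{(r)}\big)/\widehat\sigma_{kr}\ \overset{d}{\longrightarrow}\ \mathcal N(0,1),\qquad \mathbb P\big(\widehat\sigma_{kr}\le n^{-1/2}e^{C\ell_n}\big)\to1
$$
*for some $C$. Both limits are uniform over the distributions satisfying the conditions.*

To estimate the proportions, let $J$ be the largest integer with $J!\le\epsilon_n^{-1/2}$, and set
$$
\widehat\omega_k=\int\{1-(1-v/A)^J\}\,\widehat\mu_k(dv).
$$

**Theorem 4.** *Suppose that model (1) and Conditions C1–C5 hold, and that $A^{-1}\le V\le A$. There exist $c>0$ and $n_0$ such that, for $n\ge n_0$, we have $\max_k|\widehat\omega_k-\omega_k|\le e^{-c\ell_n}$ with probability at least $1-n^{-1}$.*

Some restriction on $V$ near zero is needed here, because subjects with $V=0$ can be moved between subgroups without changing $S$.

## 4 Lower Bounds

The next theorem shows that these rates are not caused by using one examination or by allowing it to be informative.

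**Theorem 5.** *Let $U$ be bounded. Fix distinct nonzero effects $\theta_1,\ldots,\theta_K$ and positive proportions $\omega_1,\ldots,\omega_K$. Suppose that each subject has one or more examinations in $[\tau_0,\tau]$, where $0<\tau_0<\tau<\infty$, at times independent of $(U,G,\Lambda,T)$, and that all results are recorded.*

*Consider the distributions in model (1) with $\Lambda(t)=\zeta t^\kappa$, where the frailty $\zeta$ and the constant $\kappa$ lie in $[1,2]$. For all large $n$ there is a pair of such distributions of each of the following kinds.*

*(i) The proportions are $\omega_k$ in both. The effects are $\theta_k$ in one and $(1+\delta_n)\theta_k$ in the other, where $\delta_n\to0$ and $\delta_n\ge n^{-1/2}e^{c\ell_n}$ for some $c>0$.*

*(ii) If $K\ge2$, the effects are $\theta_k$ in both. The proportions are $\omega_k$ in one, and in the other a mass $e^{-3\ell_n}$ is moved from subgroup 2 to subgroup 1.*

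*For each pair, the total variation distance between the laws of a sample of size $n$ tends to zero. In (i) this remains true if the subgroup labels are observed.*

Consequently, under one member of each pair, any estimator errs by at least half the gap with probability at least $1/2-o(1)$. Suppose that $U$ and the $\theta_k$ satisfy the conditions that Theorem 2, 3 or 4 places on them. Then both members satisfy all the conditions of that theorem, for a sufficiently large $A$ and small $\Delta$ that do not depend on $n$. Over these classes the minimax rates, in probability, are therefore
$$
n^{-1/2}e^{\Theta(\ell_n)}\ \text{ for the scalar effects},\qquad e^{-\Theta(\ell_n)}\ \text{ for the proportions}.
$$
The first statement refers to Theorem 2 without a functional covariate and to Theorem 3 with one. The constants in the upper and lower exponents may differ. In particular, no estimator of the effects is uniformly $\sqrt n$-consistent.

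The restriction $a<1$ in (3) is also sharp. Take one examination at time $1$, two equally likely subgroups with $\theta_2=-\theta_1\ne0$, and $\Lambda(t)=\zeta t$ with $\zeta$ standard exponential and independent of $G$. Then $\mathbb EV^j=j!\le j^j$, so (3) holds with $a=1$, and the effects satisfy C2 and C5. Yet
$$
S(u)=\frac12\Big\{\frac1{1+e^{\langle\theta_1,u\rangle}}+\frac1{1+e^{-\langle\theta_1,u\rangle}}\Big\}=\frac12
$$
for every $\theta_1$. The data then contain no information about the effects.

## 5 Discussion and Concluding Remarks

A latent subgroup analysis usually reports both the effects within subgroups and the sizes of the subgroups. Our results show that these depend very differently on the assumption of a shared baseline. Under the stated conditions, dropping it leaves the number of subgroups estimable and costs only a factor $n^{o(1)}$ for the effects. The sizes remain identified but cannot be estimated at any polynomial rate. A uniformly valid $\sqrt n$ interval for a subgroup proportion must therefore rely on further restrictions on the heterogeneity within subgroups.

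The examination time in (1) may depend on the latent state, but not directly on the covariates or on the realized failure time. Our sampling assumption therefore neither contains nor is contained in the usual one of conditionally independent censoring. Some covariate dependence is covered. Suppose a visit at a fixed time is attended with probability $\pi_1(U)\pi_2(G,\Lambda)$, given $(U,G,\Lambda,T)$. Then (1) holds among the attenders, with their own covariate law and proportions.

Condition C1 excludes discrete covariates, but a randomized binary treatment can be handled by applying Theorem 2 within each arm. Subgroups are matched across arms through $\theta_k$, and the ratio of the two values of $b_{k1}$ is the treatment hazard ratio in subgroup $k$.

The results are asymptotic. The factor $e^{C\ell_n}$ may be large at practical sample sizes, the first-stage minimization is not convex, and we report no numerical study. We have not determined the exact constants in the exponents, or the rate when one effect is an integer multiple of another.

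## Appendix A: Regularity Conditions

Fix $\bar K$, $A\ge1$, $0<\Delta\le1$, $0\le a<1$ and $s>0$.

**C1.** $\|U\|\le A$. If $d\le2\bar K$ and $e_1,\ldots,e_d$ are orthonormal for $\|\cdot\|_U$, then the law of $(\langle e_1,U\rangle,\ldots,\langle e_d,U\rangle)$ is at least $\Delta$ times Lebesgue measure on $\{y\in\mathbb R^d:|y|\le\Delta\}$.

**C2.** $K\le\bar K$, $\|\theta_k\|\le A$ and $\|\theta_k\|_U\ge\Delta$. Also $\|\theta_k-j\theta_l\|_U\ge\Delta$ for all $k\ne l$ and all integers $j\ge1$.

**C3.** The bound (3) holds, and $\int v\,\mu_k(dv)\ge\Delta$ for each $k$.

**C4.** If there is a functional covariate, then for all $k$ and $q$ some $\theta_{kq}\in\mathcal H_q$ has the same scalar part as $\theta_k$ and satisfies $\|\theta_{kq}\|\le A$ and $\|\theta_{kq}-\theta_k\|_U\le Aq^{-s}$.

**C5.** $\|\theta_k-t\theta_l\|_U\ge\Delta$ for all $k\ne l$ and all real $t\ge0$.

**C6.** For all $\theta\in\mathcal H$ and $r\le p$, we have $\{\mathbb E\langle\theta,U\rangle^4\}^{1/4}\le A\|\theta\|_U$ and $|\theta^{(r)}|\le A\|\theta\|_U$.

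For bounded scalar covariates, C1 and C6 hold whenever $U$ has a density bounded below near the origin. In infinite dimensions, C1 and the first part of C6 hold for every bounded, centred, log-concave $U$, with suitable constants. The reason is that an isotropic log-concave density on $\mathbb R^d$ has bounded fourth moments and is bounded below on a ball about the origin, with constants depending only on $d$ (Lovász and Vempala, 2007). An example is a bounded series with independent, centred, uniform scores.

Condition C4 holds for Hölder-$s$ functional coefficients and splines of sufficiently high order. If the effects share a component $\beta\ne0$, then C2 and C6 imply C5 with a smaller $\Delta$. Indeed, $\|\theta_k-t\theta_l\|_U$ is at least $|1-t|\max_r|\beta^{(r)}|/A$ and at least $\Delta-|1-t|A^2$.

## Appendix B: Proofs

We write $\|f\|_2^2=\mathbb Ef(U)^2$. The positive constants $c$ and $C$ may change from line to line. Without a functional covariate, take $\theta_{kq}=\theta_k$ and omit the terms $q^{-s}$.

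### B.1 Proof of Theorem 1

Define a finite signed measure on $\mathcal H$ by
$$
\nu_Q(E)=\sum_{j\ge1}\frac{(-1)^j}{j!}\int v^j\,\mathbb I(j\theta\in E)\,dQ(\theta,v).
$$
By continuity, $S_Q=S_{Q_0}$ on the support of $U$. Take $u_1,\ldots,u_d$ in the given convex set. The functions $z\mapsto S_Q(\sum z_iu_i)$ and $z\mapsto S_{Q_0}(\sum z_iu_i)$ extend to entire functions on $\mathbb C^d$. They agree on $\{z_i\ge0,\ \sum z_i\le1\}$, and hence everywhere.

Taking $z$ purely imaginary shows that the Fourier transforms of $\nu_Q$ and $\nu_{Q_0}$ agree on a dense subspace, and so on $\mathcal H$. As $\mathcal H$ is separable, $\nu_Q=\nu_{Q_0}$.

Let $\Omega$ be the set of positive integer multiples of the effects under $Q_0$. Suppose that $Q(\theta\notin\Omega)>0$, and let $r\ge\Delta$ be the essential infimum of $\|\theta\|$ on this event. Put $E=\{\lambda\notin\Omega:\|\lambda\|<2r\}$. If $j\theta\in E$ with $j\ge2$, then $\theta\notin\Omega$ and $\|\theta\|<r$, which is a $Q$-null event. Thus
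$$
\nu_Q(E)=-\int v\,\mathbb I(\theta\in E)\,dQ<0=\nu_{Q_0}(E),
$$
a contradiction. Since $\Omega$ has finitely many points of norm at most $A$, the effect takes finitely many values under $Q$ as well.

Suppose now that $Q\ne Q_0$. Write $Q-Q_0=\sum_i\delta_{\vartheta_i}\otimes\sigma_i$, a finite sum with distinct $\vartheta_i$ and nonzero signed measures $\sigma_i$ on $(0,A]$. Let $\vartheta_1$ have the smallest norm.

If $j\vartheta_1=j'\vartheta_i$ for some $i\ne1$ and $j,j'\ge1$, then $\vartheta_1$ is $\vartheta_i$ times a rational number in $(0,1)$. The reduced denominator $d_i\ge2$ of this number divides $j$. Let $d$ be the product of these $d_i$, or $1$ if there are none. No $d_i$ divides $1+md$, so for $m\ge0$ the frequency $(1+md)\vartheta_1$ arises from $\vartheta_1$ alone. Hence
$$
\int v^{1+md}\,\sigma_1(dv)=0,\qquad m=0,1,\ldots.
$$
Polynomials in $v^d$ are dense in $C[0,A]$, so $v\,\sigma_1(dv)=0$. Thus $\sigma_1=0$, a contradiction. $\square$

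### B.2 Three Lemmas

The first lemma extracts one coefficient from an exponential sum. The remaining frequencies need not be separated from each other.

**Lemma 1.** *Assume C1, and let $D\ge1$, $N\ge1$ and $m\le2\bar KN$. Let $\lambda_0,\ldots,\lambda_m$ lie in a subspace of dimension at most $2\bar K$ and satisfy $\|\lambda_i\|_U\le DN$. For $f(u)=\sum_{i=0}^mb_ie^{\langle\lambda_i,u\rangle}$,*
$$
|b_0|\prod_{i=1}^m\frac{\|\lambda_i-\lambda_0\|_U}{N}\le C^N\|f\|_2,
$$
*where $C$ depends only on $D$, $\Delta$ and $\bar K$.*

*Proof.* We may assume that $\lambda_i\ne\lambda_0$ for $i\ge1$. In a $\|\cdot\|_U$-orthonormal basis of the subspace, $f$ becomes $f(y)=\sum b_ie^{\lambda_i\cdot y}$ on $\mathbb R^d$, and $\|\cdot\|_U$ becomes the Euclidean norm. By C1, $\int_{|y|\le\Delta}f^2\,dy\le\|f\|_2^2/\Delta$.

Put $t=\Delta/(4\bar KN)$ and $z_i=t(\lambda_i-\lambda_0)/|\lambda_i-\lambda_0|$. Define the commuting operators
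$$
(\Pi_ig)(y)=g(y+z_i)-e^{\lambda_i\cdot z_i}g(y).
$$
The operator $\Pi_i$ multiplies $e^{\lambda\cdot y}$ by $e^{\lambda\cdot z_i}-e^{\lambda_i\cdot z_i}$, which vanishes at $\lambda=\lambda_i$. Therefore
$$
\Pi_1\cdots\Pi_mf(y)=b_0e^{\lambda_0\cdot y}\prod_{i=1}^m\big(e^{\lambda_0\cdot z_i}-e^{\lambda_i\cdot z_i}\big).
$$

Take $L_2$ norms on the ball $|y|\le\Delta/2$. The total shift is at most $mt\le\Delta/2$, and $|\lambda_l\cdot z_i|\le D$ for all $l$ and $i$. So the norm of the left side is at most $(1+e^D)^m\Delta^{-1/2}\|f\|_2$. On the right, $e^{\lambda_0\cdot y}\ge e^{-DN}$. By the mean value theorem, the $i$th factor has modulus at least $e^{-D}t|\lambda_i-\lambda_0|$. Since $m\le2\bar KN$, the claim follows. $\square$

**Lemma 2.** *Assume C1 and fix $D\ge1$. There exist $\eta>0$ and $C$ for which the following holds for every $N\ge1$. Let $\theta_1,\ldots,\theta_K$, $K\le\bar K$, satisfy the lower bounds in C2. Suppose that*
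$$
\|\theta_k\|,\|\theta_k'\|\le D,\qquad\|\theta_k'-\theta_k\|_U\le\eta,\qquad|b_{k1}|\ge\Delta,\qquad|b_{kj}|,|b_{kj}'|\le D^j,
$$
*where the coefficients are otherwise arbitrary real numbers. Put*
$$
f(u)=\sum_{k=1}^K\sum_{j=1}^N\big\{b_{kj}e^{j\langle\theta_k,u\rangle}-b_{kj}'e^{j\langle\theta_k',u\rangle}\big\}.
$$
*Then $\|\theta_k'-\theta_k\|_U+|b_{k1}'-b_{k1}|\le C^N\|f\|_2$ for all $k$. If C5 also holds, then $|b_{kj}'-b_{kj}|\le C^N\|f\|_2$ for all $k$ and all $j\le N$.*

*Proof.* Fix $k$. For $(l,j)\ne(k,1)$, Condition C2 and the triangle inequality give
$$
\|\theta_k-j\theta_l\|_U\ge\max(\Delta,\ j\Delta-AD)\ge2\eta j,\qquad\text{where }\eta=\frac{\Delta^2}{2(\Delta+AD)}.
$$
Hence also $\|\theta_k-j\theta_l'\|_U\ge\eta j$. Apply Lemma 1 to the $2KN$ terms of $f$, with $\lambda_0=\theta_k$. Since $\prod_{j\le N}(\eta j/N)\ge(\eta/e)^N$, we obtain
$$
\Delta\,\frac{\|\theta_k'-\theta_k\|_U}{N}\,(\eta/e)^{2KN}\le C^N\|f\|_2.
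$$
This proves the bound for the effects.

Next put $f^\circ(u)=\sum_{k,j}(b_{kj}-b_{kj}')e^{j\langle\theta_k,u\rangle}$. Then
$$
\|f^\circ-f\|_2\le\sum_{k,j}D^jje^{jAD}\|\theta_k'-\theta_k\|_U\le C^N\|f\|_2.
$$
Lemma 1 applied to $f^\circ$, again with $\lambda_0=\theta_k$, bounds $|b_{k1}'-b_{k1}|$.

Under C5, apply it to $f^\circ$ with $\lambda_0=i\theta_k$ for any $i\le N$. For $l\ne k$ we have $\|j\theta_l-i\theta_k\|_U\ge j\Delta$, so each such $l$ contributes at least $(\Delta/e)^N$ to the product. The other multiples of $\theta_k$ contribute at least
$$
(\Delta/N)^{N-1}(i-1)!\,(N-i)!\ge\{\Delta/(2N)\}^{N-1}(N-1)!\ge\{\Delta/(2e)\}^N.
$$
This bounds $|b_{ki}'-b_{ki}|$. $\square$

**Lemma 3.** *Assume C1–C3. For every $\eta>0$ there exists $\varepsilon>0$, depending only on $\eta$ and the constants in the conditions, with the following property. Let $S'$ have the form (2), with $K'\le K$ effects $\theta_l'$ of norm at most $A$ and measures of combined mass one that satisfy (3). If $\|S'-S\|_2\le\varepsilon$, then $K'=K$ and, after relabelling, $\max_k\|\theta_k'-\theta_k\|_U\le\eta$.*

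*Proof.* Otherwise there is a sequence of counterexamples, with possibly varying covariate laws, along which $\|S'-S\|_2\to0$. Express each in orthonormal coordinates on the span of its $K+K'$ effects, as in Lemma 1. Along a subsequence, $K$, $K'$ and the dimension $d$ are constant, the effects converge in $\mathbb R^d$, and the measures converge weakly. By (3) all their moments converge too.

The limits retain (3), and the true parameters retain the lower bounds in C2 and C3. By C1 and bounded convergence, the two limit functions agree on $|y|\le\Delta$. Their series (4) are entire, so they agree on $i\mathbb R^d$. There they are absolutely convergent trigonometric series. They therefore have the same total coefficient at each nonzero frequency.

In the limit of $S'$, merge equal effects. Discard any effect that is zero or whose measure gives no mass to $(0,\infty)$, since it contributes only a constant. Each remaining effect has a strictly negative first coefficient.

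Fix $k$. By C2 and C3, the coefficient of $S$ at $\theta_k$ is $b_{k1}\ne0$. Hence $\theta_k=j\theta'$ for some $j\ge1$ and some remaining effect $\theta'$. Choose such a $\theta'$ of least norm. It is not a positive integer multiple of another remaining effect, so the coefficient of $S'$ at $\theta'$ is nonzero. Thus $\theta'=i\theta_l$ for some $l$ and $i\ge1$, and $\theta_k=ij\theta_l$. Condition C2 forces $l=k$ and $i=j=1$.

So each of the $K$ distinct limiting true effects is the limit of some $\theta_l'$. This contradicts the choice of the sequence. $\square$

### B.3 Proof of Theorem 2

Take $N$ as in Section 2.3. Then $C^N=e^{O(\ell_n)}=n^{o(1)}$ for every fixed $C$. By (3), $|b_{kj}|\le(eAj^{a-1})^j$. Also $|\langle\theta_k,U\rangle|\le A^2$. Since $(1-a)N\log N\sim2\log n$, for large $n$ we have
$$
\sum_{j>N}j\,|b_{kj}|\,e^{jA^2}\le\sum_{j>N}(CN^{a-1})^j\le n^{-1}. \tag{6}
$$
This holds for $S$ and for every member of $\mathcal F_{\bar K}$. Note that $\mathcal F_{\bar K}$ contains all the smaller classes.

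The map $y\mapsto\exp(-ve^y)$ is 1-Lipschitz for every $v\ge0$. Partition the range of each effect into cells of diameter $1/n$. Partition the range of each $b_{kj}$, $j\le N$, into cells of length $e^{-NA^2}/(Nn)$. By (6), one function from each nonempty product cell gives a $C/n$-net of $\mathcal F_{\bar K}$ in the supremum norm on $\|u\|\le A$. The logarithm of its size is at most $C(p+q+N)\log n$.

For $0\le f\le1$, the variable $\{Y-f(U)\}^2-\{Y-S(U)\}^2$ is bounded by one. It has mean $\|f-S\|_2^2$ and second moment at most $4\|f-S\|_2^2$. Put $t_n=\epsilon_n^2\log^2n$. Bernstein's inequality and a union bound over the net show that, with probability at least $1-n^{-1}$,
$$
\big|R_n(f)-R_n(S)-\|f-S\|_2^2\big|\le\tfrac12\|f-S\|_2^2+Ct_n\qquad\text{for all }f\in\mathcal F_{\bar K}. \tag{7}
$$

Work on this event. By C4 and the Lipschitz property, $\mathcal F_K$ contains a function within $Aq^{-s}$ of $S$ in $\|\cdot\|_2$. Thus, for $K'\ge K$, (7) gives
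$$
|R_n(\widehat S_{K'})-R_n(S)|\le Ct_n,\qquad\|\widehat S_{K'}-S\|_2^2\le Ct_n.
$$
Take $\eta$ from Lemma 2 with $D=2eA$, and take $\varepsilon$ from Lemma 3. For $K'<K$, Lemma 3 and (7) give $R_n(\widehat S_{K'})-R_n(S)\ge\varepsilon^2/2-Ct_n$. Since $1/\log n\to0$ and $t_n\log n\to0$, it follows that $\widehat K=K$ for large $n$.

Lemma 3 now gives a labelling with $\|\widehat\theta_k-\theta_k\|_U\le\eta$. By (6), the difference of the series for $S$ and $\widehat S$, truncated at $N$, has norm at most $C\epsilon_n\log n$. Lemma 2 proves (ii). Under C5 it also gives
$$
\max_{k\le K,\ j\le N}\big\{\|\widehat\theta_k-\theta_k\|_U+|\widehat b_{kj}-b_{kj}|\big\}\le\bar\epsilon_n:=\epsilon_ne^{C\ell_n}, \tag{8}
$$
which we use below. $\square$

### B.4 Proof of Theorem 3

Condition on a first half for which $\widehat K=K$ and (8) holds. All bounds below are uniform over such first halves and over the distributions considered. Since $\rho s>1/2$ when there is a functional covariate, $\bar\epsilon_n=n^{-(1-\rho)/2+o(1)}$. As $\rho<1/2$,
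$$
C^N\sqrt n\,\bar\epsilon_n^{\,2}\to0\qquad\text{for every fixed }C. \tag{9}
$$

*Step 1: the design matrix.* Use a $\|\cdot\|_U$-orthonormal basis of $\mathcal H_q$ to write $F_\xi(u)=\xi^\top\phi(u)$, so that $|\xi|^2=\sum\xi_{kj}^2+\sum\|h_k\|_U^2$. For large $n$, the $\widehat\theta_k$ satisfy C2 and C5 with $\Delta/2$ in place of $\Delta$, and $|\widehat b_{k1}|\ge\Delta/2$.

Apply Lemma 2 to $(\widehat\theta_k,\widehat b_{kj})$ and $(\widehat\theta_k+th_k,\widehat b_{kj}+t\xi_{kj})$. Divide by $t$ and let $t\downarrow0$. This gives $|\xi|\le C^N\|F_\xi\|_2$. Hence the smallest eigenvalue of $\Gamma=\mathbb E\phi(U)\phi(U)^\top$ is at least $C^{-N}$.

The functions $\widehat D_k$ are bounded by a constant on $\|u\|\le A$. So C6 gives $\mathbb E|\phi(U)|^4\le C^Nn^{2\rho}$. Let $\Phi$ be the design matrix of the second half, and put $\widehat\Gamma=\Phi^\top\Phi/n$. In Frobenius norm,
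$$
\mathbb E\|\widehat\Gamma-\Gamma\|_F^2\le C^Nn^{2\rho-1}.
$$
Therefore, with probability tending to one, the smallest eigenvalue of $\widehat\Gamma$ is at least $C^{-N}$. Moreover,
$$
\max_i|\phi(U_i)|^2\le\Big\{\sum_i|\phi(U_i)|^4\Big\}^{1/2}=O_p(C^Nn^{1/2+\rho}).
$$
The largest diagonal entry of the projection matrix $\Phi(\Phi^\top\Phi)^{-1}\Phi^\top$ is thus $O_p(C^Nn^{\rho-1/2})=o_p(1)$.

By C6, $h_k^{(r)}=\lambda^\top\xi$ for a vector with $|\lambda|\le A$. The weight vector is $w=\Phi(\Phi^\top\Phi)^{-1}\lambda$, and it satisfies
$$
\sum_iw_iF_\xi(U_i)=h_k^{(r)}\qquad\text{for every }\xi. \tag{10}
$$
With probability tending to one,
$$
cn^{-1/2}\le|w|\le C^Nn^{-1/2};\qquad\text{also}\quad\max_i|w_i|/|w|=o_p(1). \tag{11}
$$
The upper bound follows from the eigenvalue bound. For the lower bound, use (10) with $h_k$ the $r$th scalar unit vector and all other entries zero. Then $F_\xi$ is bounded, so $1\le C\sqrt n\,|w|$. The last assertion holds because $w$ lies in the column space of $\Phi$, so $w_i^2/|w|^2$ is at most the $i$th diagonal entry of the projection matrix.

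*Step 2: the remainder.* Take $\xi_{kj}=b_{kj}-\widehat b_{kj}$ and $h_k=\theta_{kq}-\widehat\theta_k$, and put $\psi=S-\widehat S-F_\xi$. Let $g_k(y)=\sum_{j\ge1}b_{kj}e^{jy}$, and define $\widehat g_k$ likewise. With $y_k=\langle\theta_k,u\rangle$ and $\widehat y_k=\langle\widehat\theta_k,u\rangle$,
$$
S(u)-\widehat S(u)=\sum_k\{g_k(y_k)-g_k(\widehat y_k)\}+\sum_k(g_k-\widehat g_k)(\widehat y_k). \tag{12}
$$
By (6), the second sum is $\sum_k\sum_{j\le N}\xi_{kj}e^{j\widehat y_k}+O(n^{-1})$.

On $[-A^2,A^2]$ the derivatives $g_k'$ and $g_k''$ are bounded. So the $k$th term of the first sum is $g_k'(\widehat y_k)(y_k-\widehat y_k)+O\{(y_k-\widehat y_k)^2\}$. By (6) and (8), $|g_k'(\widehat y_k)-\widehat D_k(u)|\le C^N\bar\epsilon_n$. Finally, $y_k-\widehat y_k=\langle h_k,u\rangle+\langle\theta_k-\theta_{kq},u\rangle$. Conditions C4 and C6, with (9), give
$$
\|\psi\|_2\le C^N\bar\epsilon_n^{\,2}+Cq^{-s}+Cn^{-1}=o(n^{-1/2}).
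$$

*Step 3: the limit.* By (10), and since $\theta_{kq}^{(r)}=\theta_k^{(r)}$,
$$
\widetilde\theta_k^{(r)}-\theta_k^{(r)}=\sum_iw_i\{Y_i-S(U_i)\}+\sum_iw_i\psi(U_i).
$$
The last sum has modulus at most $|w|\{\sum_i\psi(U_i)^2\}^{1/2}=o_p(|w|)$.

Jensen's inequality gives $S(U)\ge\exp(-Ae^{A^2})$. By C3 and the Paley–Zygmund inequality, $\mathbb P(V\ge\Delta/2)\ge c$, so $1-S(U)\ge c$ as well. Given the covariates, the first sum therefore has variance
$$
\sigma^2=\sum_iw_i^2S(U_i)\{1-S(U_i)\}\ge c|w|^2.
$$
By the Berry–Esseen theorem and (11), the Kolmogorov distance between its standardized conditional law and $\mathcal N(0,1)$ is at most $C\max_i|w_i|/|w|=o_p(1)$.

It remains to replace $\sigma$ by $\widehat\sigma_{kr}$. By (12), (8) and the fourth-moment bound in C6,
$$
\max_i|\widehat S(U_i)-S(U_i)|\le C^N\bar\epsilon_n+C\max_{i,k}|\langle\widehat\theta_k-\theta_k,U_i\rangle|=O_p(C^Nn^{1/4}\bar\epsilon_n).
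$$
This is $o_p(1)$ by (9), so $\widehat\sigma_{kr}/\sigma\to1$ in probability. The bound on $\widehat\sigma_{kr}$ follows from (11). $\square$

### B.5 Proof of Theorem 4

For large $n$ we have $n^{-1/2}\le\epsilon_n\le n^{-c}$, and hence $c\ell_n\le J\le N$. Put $P(v)=1-(1-v/A)^J$. Since $A^{-1}\le V\le A$,
$$
\Big|\omega_k-\int P\,d\mu_k\Big|\le(1-A^{-2})^J\le e^{-J/A^2}.
$$
The polynomial $P$ has no constant term. On the event (7), the bound (8) therefore gives
$$
\Big|\int P\,d(\widehat\mu_k-\mu_k)\Big|\le\sum_{j=1}^J\binom Jj j!\,|\widehat b_{kj}-b_{kj}|\le2^J\epsilon_n^{1/2}e^{C\ell_n}.
$$
The right side decays as a power of $n$. Adding the two bounds proves the theorem. $\square$

### B.6 Proof of Theorem 5

For an integer $m$, let $\pi$ be the uniform law on the nodes $v_j=1+j/m$, $j=0,\ldots,m$. For a signed measure $\nu$ on these nodes, write $\mathcal L\nu(x)=\int e^{-xv}\nu(dv)$, and let $\|\nu\|$ be its total variation norm. In both parts, the first distribution has the given effects and proportions, with $\Lambda(t)=\zeta t$ and $\zeta\sim\pi$ independent of $G$. Its survival function in subgroup $k$ is $\mathcal L\pi(y_k)$, where $y_k=te^{\langle\theta_k,U\rangle}$. For $t\in[\tau_0,\tau]$, the $y_k$ lie in a fixed compact subset of $(0,\infty)$.

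Consider the more informative experiment that reveals $T$ when $\tau_0<T\le\tau$, and otherwise reveals on which side of this window $T$ falls. Under the first distribution, given $U$ or given $(U,G)$, the probabilities of the two sides and the density in the window are bounded below uniformly in $m$.

It thus suffices to make the two conditional survival functions, and their derivatives in $t$, agree within $o(n^{-1/2})$ uniformly on the window. The $\chi^2$ divergence for one subject is then $o(n^{-1})$. That for the sample is $\{1+o(n^{-1})\}^n-1\to0$, so the total variation distance tends to zero.

*Part (i).* Choose $0<x_0<x_1$ such that $y_k^\kappa\in[x_0,x_1]$ for all possible $y_k$ and all $\kappa\in[1,2]$. For $0<\delta\le1$ define
$$
g(x)=\mathcal L\pi(x^{1/(1+\delta)})-\mathcal L\pi(x).
$$
This function is holomorphic in the right half-plane. On each compact subset it is bounded by $C\delta$, uniformly in $m$. We approximate it by the transform of a small signed measure on the nodes.

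The map $z=m(1-e^{-x/m})$ and its inverse $x(z)=-m\log(1-z/m)$ tend to the identity locally uniformly as $m\to\infty$. Let $\mathbb D$ be the disc $|z-x_1|\le x_1-x_0/4$. For large $m$, the set $x(\mathbb D)$ lies in a fixed compact subset of the right half-plane. Also, $[x_0,x_1]$ is mapped into the smaller disc $|z-x_1|\le x_1-x_0/2$. Hence
$$
F(z)=e^{x(z)}g\{x(z)\}/z
$$
is holomorphic near $\mathbb D$ and bounded by $C\delta$ on it.

Let $P$ be the Taylor polynomial of $F$ at $x_1$ of degree $m-1$. By Cauchy's estimates, there is a constant $c_0>0$ such that
$$
|F-P|+|F'-P'|\le C\delta e^{-c_0m}\qquad\text{on the smaller disc}. \tag{13}
$$
Now $zP(z)$ is a polynomial of degree at most $m$ in $e^{-x/m}$. Thus $e^{-x}zP(z)=\mathcal L\nu(x)$ for a real signed measure $\nu$ on the nodes. Its total mass is $\mathcal L\nu(0)=0$.

As polynomials in $e^{-x/m}$, both $z$ and $z-x_1$ have coefficients with absolute sum at most $2m+x_1$. The $i$th Taylor coefficient of $F$ is at most $\delta C^{i+1}$ in modulus. It follows that $\|\nu\|\le\delta(Cm)^m$.

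Choose
$$
m=\lfloor\ell_n/3\rfloor,\qquad\delta=\delta_n=n^{-1/2}e^{c_0m/2}.
$$
Then $\|\nu\|\le n^{-1/6+o(1)}$, which is eventually below $1/(m+1)$. So $\pi+\nu$ is a probability law. Let the second distribution have effects $(1+\delta)\theta_k$ and $\Lambda(t)=\zeta t^{1+\delta}$, with $\zeta\sim\pi+\nu$ independent of $G$. With $x=y_k^{1+\delta}$, the survival functions in subgroup $k$ differ by
$$
\mathcal L(\pi+\nu)(x)-\mathcal L\pi(y_k)=\mathcal L\nu(x)-g(x)=e^{-x}z\{P(z)-F(z)\}.
$$
By (13), this difference and its derivative in $t$ are $O(n^{-1/2}e^{-c_0m/2})=o(n^{-1/2})$. The comparison holds within each subgroup, so the labels may be revealed.

*Part (ii).* Take $m=\lceil\ell_n\rceil$, and let $\nu$ give mass $\prod_{i\ne j}v_i/(v_i-v_j)$ to $v_j$. By Lagrange interpolation, $\int P\,d\nu=P(0)$ for every polynomial $P$ of degree at most $m$. In particular, $\nu$ has total mass one. Also,
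$$
\|\nu\|\le\sum_{j=0}^m\frac{(2m)^m}{j!\,(m-j)!}=\frac{(4m)^m}{m!}\le(4e)^m.
$$
The moments of $\nu$ of orders $1,\ldots,m$ vanish, so
$$
\mathcal L\nu(y)-1=\sum_{i>m}\frac{(-y)^i}{i!}\int v^i\,\nu(dv).
$$
On bounded sets, this function and its derivative are at most $(C/m)^m=n^{-1+o(1)}$ in modulus.

Put $\delta=e^{-3\ell_n}$. In the joint law of $(G,\zeta)$, replace $\omega_1\pi$ by $\omega_1\pi+\delta\nu$ and $\omega_2\pi$ by $\omega_2\pi-\delta\nu$. Since $\log(4e)<3$, we have $(m+1)\delta\|\nu\|\to0$, so these measures are nonnegative for large $n$. The change moves mass $\delta$ from subgroup 2 to subgroup 1. It alters the survival function given $U$ by $\delta\{\mathcal L\nu(y_1)-\mathcal L\nu(y_2)\}$. This quantity and its derivative in $t$ are $o(n^{-1/2})$, as required. $\square$
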